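# Consistency, rates of convergence and efficiency in a two-component mixture with one known and one symmetric component

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixture $g(x)=(1-p)f_0(x)+pf(x-\mu)$, in which the density $f_0$ is given, while $p\in(0,1)$, $\mu\in\mathbb R$ and the even density $f$ are to be estimated. Bordes, Delmas and Vandekerkhove (2006) obtained strong consistency under moment, Fourier or tail conditions. We construct an estimator that is strongly consistent at every identifiable parameter, whatever the densities $f_0$ and $f$. Its Euclidean part then converges at rate $n^{-1/2}$, with two explicit exceptions in which it has rates $n^{-1/4}$ and $n^{-1/6}$. These two rates are locally minimax when $f_0$ is positive and satisfies a smoothness condition, and the first already occurs for Gaussian $f_0$. Outside the exceptions, a one-step correction is asymptotically normal under identifiability alone. It is efficient if, in addition, $f$ is positive with finite Fisher information. We also list all non-identifiable parameters when $f_0$ is even and its characteristic function has no zero.

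**Keywords:** Identifiability, local minimax rate, minimum distance, mixture, semiparametric efficiency, singular information.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with probability density function (pdf)
$$g(x)=(1-p)f_0(x)+pf(x-\mu),\qquad x\in\mathbb R. \tag{1}$$
The pdf $f_0$ is known. The proportion $p\in(0,1)$, the location $\mu$ and the even pdf $f$ are not. In multiple testing, $f_0$ is the null density of a test statistic and $f(\cdot-\mu)$ is its density under the alternative.

The model is due to Bordes, Delmas and Vandekerkhove (2006), hereafter BDV. Their Theorem 1 gives strong consistency when $\mu$ lies in a known compact set and one of three assumptions holds:

- A1: $f_0$ is even with a positive characteristic function, $f_0$ and $f$ have third moments, and the variance of $f$ avoids a countable set.
- A2: a tail of $f$ is negligible relative to the same tail of $f_0$, and one tail of $f_0$ is negligible relative to the other.
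- A3: $f_0$ has compact support and $f$ is positive.

For $L^1$ consistency of the density estimator they also require Besov regularity. They left rates and efficiency open.

Later work treats the root-$n$ regime under regularity conditions. Bordes and Vandekerkhove (2010) proved a joint central limit theorem for a modified contrast. Maiboroda and Sugakova (2010, 2011) studied estimating equations built from odd functions, including an adaptive choice of them. Hohmann and Holzmann (2013), Xiang *et al.* (2014) and Ma and Yao (2015) allowed $f_0$ to contain an unknown parameter, which we do not, and Ma and Yao derived a semiparametrically efficient estimator. Patra and Sen (2016) dropped symmetry and estimated the identifiable part of $p$. Xiang *et al.* (2019) survey this literature. As far as we know, these works do not cover all identifiable parameters of (1), and do not determine where the root-$n$ rate fails.

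We settle both points. Let
$$f_e(x)=\tfrac12\{f_0(\mu+x)+f_0(\mu-x)\},\qquad f_o(x)=\tfrac12\{f_0(\mu+x)-f_0(\mu-x)\}.$$
Call the parameter *singular* if $f$ is absolutely continuous and $f_o=-\kappa f'$ for some constant $\kappa\ne0$. Its *order* $r$ is defined by the following table.

| Order $r$ | Condition | Rate for $(p,\mu)$, if identifiable |
|---|---|---|
| 1 | not singular | $n^{-1/2}$ |
| 2 | singular, $f_e\neq f$ | $n^{-1/4}$ |
| 3 | singular, $f_e=f$ | $n^{-1/6}$ |

Theorem 1 shows that a single estimator, which does not use $r$, is strongly consistent and attains these rates. Identifiability is the only assumption: no moment, tail, smoothness or compactness condition is needed. Theorem 2 gives matching local minimax lower bounds, under a condition on $f_0$ when $r\ge2$. Theorem 3 gives asymptotic normality at every identifiable parameter of order 1, and efficiency when $f$ is positive with finite Fisher information.

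Slow rates caused by singular information are familiar in parametric models; see Chen (1995), Rotnitzky *et al.* (2000), Hallin and Ley (2014) and Ho and Nguyen (2019). Here the singular set and its orders are found over all pairs $(f_0,f)$.

Section 2 deals with identifiability. Sections 3 and 4 define the estimators, and Section 5 contains the theorems. Section 6 specializes them to the null densities used for microarray data, and Section 7 lists open questions. Three technical lemmas are proved in the Appendix.

## 2 Identifiability

A *triple* is an element $\vartheta=(q,\nu,h)$ with $q\in(0,1]$, $\nu\in\mathbb R$ and $h$ an even pdf. It defines the pdf $g_\vartheta=(1-q)f_0+qh(\cdot-\nu)$, with law $G_\vartheta$. Densities equal almost everywhere are identified, and capital letters denote laws or their distribution functions.

A *representation* of $g$ is a triple with $g_\vartheta=g$. The true triple $(p,\mu,f)$ is *identifiable* if it is the only representation. We take $p<1$, but allow $q=1$ for competing triples. We write $\theta=(p,\mu)$. The order of any representation is defined as in the table, with $(\nu,h)$ in place of $(\mu,f)$.

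Let $\varphi_0,\varphi,\varphi_g$ be the characteristic functions of $f_0,f,g$, and write $e^{-i\mu t}\varphi_0(t)=A(t)+iB(t)$ with $A,B$ real. Then $A$ and $iB$ are the Fourier transforms of $f_e$ and $f_o$. Hence the triple is singular exactly when $B(t)=\kappa t\varphi(t)$ for some $\kappa\neq0$, and it has order 3 when moreover $A=\varphi$.

Define
$$D(q,\nu)(t)=\operatorname{Im}\big[e^{-i\nu t}\{\varphi_g(t)-(1-q)\varphi_0(t)\}\big].$$
This function vanishes identically for every representation. With $\varepsilon=q-p$ and $\delta=\nu-\mu$, model (1) gives
$$D(q,\nu)(t)=\varepsilon B(t)\cos\delta t-\{p\varphi(t)+\varepsilon A(t)\}\sin\delta t. \tag{2}$$

### 2.1 Some non-identifiable cases

If $f_0$ is symmetric about $\mu$, every $q\in(p,1]$ gives another representation, with $h=\{pf+(q-p)f_e\}/q$. The following condition is therefore necessary for identifiability.

**(S)** $f_0$ is not symmetric about $\mu$.

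For even $f_0$ it says that $\mu\ne0$. For an $f_0$ with no centre of symmetry it always holds.

Condition (S) is not sufficient. Let $h_+$ be the convolution of the Laplace pdf $e^{-|x|}/2$ with the uniform pdf on $[0,1]$, and let $h_-=h_+(\cdot+1)$. Since $h_-\le e\,h_+$, the function $f_0=(3h_+-h_-)/2$ is a pdf. Moreover
$$\tfrac12f_0+\tfrac12h_+=\tfrac34f_0+\tfrac14\,\frac{h_++h_-}2=\tfrac56f_0+\tfrac16h_-.$$
These are three representations, with centres $1/2$, $0$ and $-1/2$.

### 2.2 Counting the representations

Proposition 1 of BDV bounds the number of representations when third moments exist. The next result needs no moments and counts each representation with its order.

**Proposition 1** *Under (S), the orders of the representations of $g$ add up to at most three. They add up to at most two if $f_0$ has a centre of symmetry. Every representation satisfies (S).*

**Proof.** Call $s\in\mathbb R$ a *symmetry point* if $f_0+s(g-f_0)$ is symmetric about some centre $\nu$. Its Fourier transform $\chi_s$ then equals $e^{i\nu t}R(t)$, with $R$ real, continuous and $R(0)=1$. Each representation gives its own symmetry point $s=1/q$. If $f_0$ is symmetric, $s=0$ is a further one, to which we assign order 1.

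Distinct symmetry points have distinct centres. Otherwise all the functions $f_0+s(g-f_0)$, including $f_0$ and $f(\cdot-\mu)$, would be symmetric about one point. That point would be $\mu$, contrary to (S). This also proves the last assertion.

Let $W=\operatorname{Im}\{(\varphi_g-\varphi_0)\overline{\varphi_0}\}$, so that $\operatorname{Im}(\chi_s\overline{\chi_{s'}})=(s-s')W$. Write $\propto$ for equality up to a nonzero constant factor, and put $S_{jk}=\sin\{(\nu_j-\nu_k)t\}$. For distinct symmetry points $s_j,s_k$ we obtain
$$W\propto R_jR_kS_{jk}. \tag{3}$$
Taking $s'=0$ gives $s_jW=-R_j\operatorname{Im}(e^{-i\nu_jt}\varphi_0)$. So if $s_j$ has order at least 2, then
$$W\propto tR_j^2. \tag{4}$$
The $R_j$ do not vanish near $0$ and may be cancelled there. The resulting identities involve only entire functions, so they hold for all $t$. We exclude four configurations.

(a) *Four symmetry points, with $\nu_1<\nu_2<\nu_3<\nu_4$.* Computing $W^2$ in two ways from (3) gives $S_{12}S_{34}\propto S_{14}S_{23}$. Expand both sides in cosines. The frequency $(\nu_4-\nu_1)+(\nu_3-\nu_2)$ on the right exceeds all the others, which is impossible.

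(b) *Three points, the first of order at least 2.* Now (3) and (4) give $S_{12}S_{13}\propto tS_{23}$. Only the left side is bounded.

(c) *Two points of order at least 2.* Here $S_{12}^2\propto t^2$, which is false.

(d) *Two points, the first of order 3.* Then $\varphi_0=e^{i\nu_1t}R_1(1+i\kappa t)$. It follows that $\chi_{s_2}=e^{i\nu_1t}R_1(1+i\kappa't)$, where $\kappa'=\kappa(1-s_2/s_1)\ne0$. Symmetry about $\nu_2$ would give $S_{12}+\kappa't\cos\{(\nu_1-\nu_2)t\}=0$, whose left side is unbounded.

Any collection of symmetry points of total order at least four contains one of these configurations. □

### 2.3 Identifiability and characteristic functions

**Proposition 2** *Let $f_0$ be even, let $\varphi_0$ have no real zero, and let $\mu\neq0$. The triple $(p,\mu,f)$ fails to be identifiable if and only if, for some integer $k\ge1$, either*
$$f(x-\mu)=\frac1{k+1}\sum_{j=0}^kf_0\Big(x-\frac{2j\mu}k\Big), \tag{5}$$
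*or*
$$f(x-\mu)=\frac1k\sum_{j=1}^kf_0\Big(x-\frac{2j\mu}{k+1}\Big)\quad\text{and}\quad p\le\frac k{k+1}. \tag{6}$$

**Proof.** By the proof of Proposition 1, a second representation has $\varepsilon\ne0$, $\delta\ne0$ and $\nu\ne0$. Equation (2) becomes
$$p\varphi(t)\sin\delta t=-\varepsilon\varphi_0(t)\sin\nu t.$$
As in Proposition 2 of BDV, we evaluate this at $t=\pi/\delta$ and find $\nu=m\delta$ for an integer $m$. Here $m\notin\{0,1\}$, because $\nu\neq0$ and $\mu=(m-1)\delta\ne0$. Dividing by $t$ and letting $t\to0$ gives $\varepsilon=-p/m$. Therefore
$$\varphi(t)=\varphi_0(t)\frac{\sin m\delta t}{m\sin\delta t}.$$
The last factor is the characteristic function of the centred uniform law on $|m|$ points with spacing $2|\delta|$. For $m=k+1$ this is (5). For $m=-k$ it is (6), the restriction on $p$ coming from $q=p(k+1)/k\le1$.

Conversely, moving the term $j=0$ into or out of the sum gives a second representation. It has $q=pk/(k+1)$ in case (5) and $q=p(k+1)/k$ in case (6). □

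**Proposition 3** *(i) Let $f_0$ be even and $\mu\neq0$. The order is 2 if $f$ is the convolution of $f_0$ with the uniform pdf on $[-|\mu|,|\mu|]$, and it is 1 otherwise. The triple of order 2 is identifiable.*

*(ii) For any $f_0$, the order is 3 if and only if $f(\cdot-\mu)$ is the pdf of $Y-\kappa E$ for some $\kappa\ne0$, where $Y\sim f_0$ and $E$ is an independent standard exponential variable. Such a triple is identifiable.*

**Proof.** In (i), $B=-\varphi_0\sin\mu t$. The equation $B=\kappa t\varphi$ forces $\kappa=-\mu$ and $\varphi=\varphi_0\sin(\mu t)/(\mu t)$, and conversely. In (ii), order 3 means that $e^{i\mu t}\varphi=\varphi_0/(1+i\kappa t)$. The remaining assertions follow from Proposition 1. □

Case (ii) does occur, although $f$ must be even. Take $f$ logistic, $0<|\kappa|<1$, and
$$f_0(\mu+x)=f(x)-\kappa f'(x)=f(x)\{1+\kappa\tanh(x/2)\}. \tag{7}$$

**Remark 1** Each of A1–A3 implies identifiability in our sense. In BDV, $f_0$ is centred and $\mu\ne0$, so (S) holds.

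The variances of the densities (5) and (6) exceed that of $f_0$ by numbers of the form $\mu^2(k\pm2)/(3k)$. Assumption A1 discards *every* $f$ having such a variance.

For A2 and A3, note that a second representation would give
$$p\{f(y+\delta)-f(y-\delta)\}=-\varepsilon\{f_0(\nu+y)-f_0(\nu-y)\}$$
with $\varepsilon\delta\ne0$. Under A2 the left side is negligible relative to the right side as $y\to\infty$. Under A3 the positive integrable function $f$ would be periodic near infinity. Both are impossible.

## 3 Estimating the Euclidean parameter by minimum distance

Let $\gamma$ be the standard normal law and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. For two laws $P,Q$ with characteristic functions $\varphi_P,\varphi_Q$, put $\rho(P,Q)=\|\varphi_P-\varphi_Q\|$. Let $\hat G_n$ be the empirical law. Choose a triple $\hat\vartheta_n$ such that
$$\rho(\hat G_n,G_{\hat\vartheta_n})\le\inf_\vartheta\rho(\hat G_n,G_\vartheta)+1/n, \tag{8}$$
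and let $\hat\theta_n=(\hat p_n,\hat\mu_n)$ be its Euclidean part. A measurable choice is the first term satisfying (8) in a fixed sequence of triples whose laws are $\rho$-dense in the model.

Fourier contrasts for symmetric mixtures were used by Butucea and Vandekerkhove (2014), and profiled minimum distance by Xiang *et al.* (2014). In (8) the constraint $h\ge0$ is kept. This rules out zeros of $D$ that correspond to signed components.

For the functional part we use the inversion formulas of BDV:
$$\hat F_n(x)=\frac{\hat G_n(x+\hat\mu_n)-(1-\hat p_n)F_0(x+\hat\mu_n)}{\hat p_n},\qquad \tilde f_n(x)=\frac{\hat g_n(x+\hat\mu_n)-(1-\hat p_n)f_0(x+\hat\mu_n)}{\hat p_n}.$$
Here $\hat g_n$ is the kernel estimator of $g$ whose kernel is a pdf and whose bandwidth is $b_n$. Finally, let $\hat f_n=\tilde f_n^+/\int\tilde f_n^+$.

## 4 A one-step method

Let $\mathcal H$ be the real space $L^2(\gamma)$. Define $\psi_{q,\nu}(x)\in\mathcal H$ by
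$$\psi_{q,\nu}(x)(t)=\sin\{t(x-\nu)\}-(1-q)\operatorname{Im}\{e^{-i\nu t}\varphi_0(t)\},$$
so that $E\psi_{q,\nu}(X_1)=D(q,\nu)$. These are odd estimating functions of the kind considered by Maiboroda and Sugakova (2011). We combine them through a regularized inverse covariance, following the idea of Carrasco and Florens (2000).

Put $\bar\psi_n(q,\nu)=n^{-1}\sum_i\psi_{q,\nu}(X_i)$, and let $\hat J:\mathbb R^2\to\mathcal H$ be its derivative at $\hat\theta_n$. With $\lambda_n=n^{-1/8}$, set
$$\hat\Sigma=\frac1n\sum_i\psi_{\hat\theta_n}(X_i)\otimes\psi_{\hat\theta_n}(X_i),\qquad\hat\Omega=(\hat\Sigma+\lambda_nI)^{-1},\qquad \hat L=(\hat J^*\hat\Omega\hat J)^{-1}\hat J^*\hat\Omega.$$
The one-step estimator is
$$\tilde\theta_n=\hat\theta_n-\hat L\,\bar\psi_n(\hat\theta_n). \tag{9}$$
We put $\tilde\theta_n=\hat\theta_n$ instead if $\hat J^*\hat\Omega\hat J$ is singular, if the step is longer than $n^{-1/3}$, or if it leaves $(0,1]\times\mathbb R$.

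## 5 Consistency, rates and efficiency

Let $\Theta_g$ be the set of Euclidean parts of the representations of $g$. Under (S) it has at most three points, and it equals $\{\theta\}$ at an identifiable triple. Constants $c,C$ are positive. They may depend on $f_0$ and the true triple, but not on $n$.

### 5.1 Consistency and rates

**Theorem 1** *Let $f_0$ be any pdf and $f$ any even pdf, and assume (S). Let $r$ be the largest order of a representation of $g$.*

*(i) For all $n\ge1$ and $x\ge1$,*
$$P\Big(1\wedge\operatorname{dist}(\hat\theta_n,\Theta_g)>C(x/\sqrt n)^{1/r}\Big)\le e^{-x^2/2}.$$
*In particular, the distance is $O_P(n^{-1/(2r)})$, and it is $O\{(n^{-1}\log n)^{1/(2r)}\}$ almost surely.*

*If $(p,\mu,f)$ is identifiable, then $\hat\theta_n\to\theta$ almost surely at these rates, and the following also hold.*

*(ii) $\|\hat F_n-F\|_\infty\to0$ almost surely. If $f$ is bounded, which is automatic for $r\geq2$, then $\|\hat F_n-F\|_\infty=O_P(n^{-1/(2r)})$.*

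*(iii) $\|\hat f_n-f\|_1\to0$ almost surely whenever $b_n\to0$ and $nb_n\to\infty$.*

*(iv) If $f_0$ and $f$ are uniformly continuous and $\|\hat g_n-g\|_\infty\to0$ almost surely, then $\|\hat f_n-f\|_\infty\to0$ almost surely.*

Two distinct representations have different Euclidean parts and generate the same data, so no estimator is consistent at both. Identifiability therefore cannot be weakened. The hypothesis on $\hat g_n$ in (iv) holds under the kernel and bandwidth conditions of Theorem 1(iv) of BDV.

**Proof.** (i) Put $Z_n=\rho(\hat G_n,G)$. We have $EZ_n^2\le1/n$, and changing one observation changes $Z_n$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$P\{Z_n>(1+x)/\sqrt n\}\le e^{-x^2/2}.$$
By (8), $\rho(G_{\hat\vartheta_n},G)\le2Z_n+1/n$. This is at most $5x/\sqrt n$ when $Z_n\le(1+x)/\sqrt n$. Lemma 2 now yields the inequality. For the almost sure bound, take $x=2\sqrt{\log n}$ and use the Borel–Cantelli lemma.

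(ii) By (1),
$$\hat p_n\{\hat F_n(x)-F(x)\}=(\hat G_n-G)(x+\hat\mu_n)+p\{F(x+\hat\mu_n-\mu)-F(x)\}+(\hat p_n-p)\{F_0(x+\hat\mu_n)-F(x)\}. \tag{10}$$
Uniformly in $x$, the first term tends to zero almost surely and is $O_P(n^{-1/2})$. The third is at most $|\hat p_n-p|$ in absolute value. The second tends to zero because $F$ is uniformly continuous, and it is bounded by $\|f\|_\infty|\hat\mu_n-\mu|$. When $r\ge2$, $f'$ is integrable and so $f$ is bounded.

(iii) Identity (10) also holds with $\tilde f_n,\hat g_n,g,f_0,f$ in place of $\hat F_n,\hat G_n,G,F_0,F$. Hence
$$\hat p_n\|\tilde f_n-f\|_1\le\|\hat g_n-g\|_1+\|f(\cdot+\hat\mu_n-\mu)-f\|_1+2|\hat p_n-p|.$$
The first term tends to zero almost surely for every pdf $g$ (Devroye, 1983). The second does so because translation is continuous in $L^1$. Since $|\tilde f_n^+-f|\le|\tilde f_n-f|$, we get $\int\tilde f_n^+\to1$, and the claim follows.

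(iv) Use the same identity in the supremum norm, noting that a uniformly continuous pdf is bounded. The convergence $\int\tilde f_n^+\to1$ was obtained from $\|\hat g_n-g\|_1\to0$. Here that follows from uniform convergence and Scheffé's lemma. □

### 5.2 Optimality of the rates

For $r\in\{2,3\}$ we use a condition that involves only the known density.

**(R$_r$)** $f_0$ is positive and of class $C^{r-1}$, and for some $\eta>0$,
$$\int\frac{\sup_{|u|\le\eta}|f_0^{(r-1)}(x+u)|^2}{\inf_{|u|\le\eta}f_0(x+u)}\,dx<\infty.$$

It holds for Gaussian densities, for all Student densities, and for (7). Let $\mathcal N_n=\{\vartheta:\|g_\vartheta-g\|_1\le n^{-1/2}\}$.

**Theorem 2** *Let $(p,\mu,f)$ be identifiable, of order $r$.*

*(i) We have*
$$\sup_{\vartheta=(q,\nu,h)\in\mathcal N_n}E_\vartheta\big[1\wedge|\hat\theta_n-(q,\nu)|\big]\le Cn^{-1/(2r)}.$$

*(ii) Suppose that $r=1$, or that $r\ge2$ and (R$_r$) holds. For all large $n$ and every estimator $T_n$,*
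$$\sup_{\vartheta=(q,\nu,h)\in\mathcal N_n}E_\vartheta\big[1\wedge|T_n-q|\big]\ge cn^{-1/(2r)}.$$
*If $r\ge2$, the same lower bound holds with $\nu$ in place of $q$.*

**Proof.** (i) For $\vartheta\in\mathcal N_n$ we have $\rho(G_\vartheta,G)\le n^{-1/2}$. By (8),
$$\rho(G_{\hat\vartheta_n},G)\le2\rho(\hat G_n,G_\vartheta)+n^{-1}+n^{-1/2}.$$
Apply Lemma 2 to $\hat\vartheta_n$ and to $\vartheta$. The triangle inequality, Jensen's inequality and the bound $E_\vartheta\rho(\hat G_n,G_\vartheta)\le n^{-1/2}$ give the result.

(ii) We exhibit a triple with
$$\chi^2:=\int\frac{(g_\vartheta-g)^2}g\le\frac1n\qquad\text{and}\qquad|q-p|\ge cn^{-1/(2r)}.$$
For $r=1$, take $(p+cn^{-1/2},\mu,f)$ with $c$ small, and use $|f(\cdot-\mu)-f_0|\le g/\{p(1-p)\}$. For $r\ge2$, apply Lemma 3 with $|\delta|$ a small multiple of $n^{-1/(2r)}$. In that case $|\nu-\mu|=|\delta|$ as well.

Since $\|g_\vartheta-g\|_1^2\le\chi^2$, the triple belongs to $\mathcal N_n$. The $\chi^2$ divergence between the two $n$-fold product laws is at most $e-1$. Their total variation distance is thus at most $\sqrt{e-1}/2<2/3$. By the triangle inequality, the risks at these two triples add up to at least $(1\wedge|q-p|)/3$. The argument for $\nu$ is identical. □

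**Remark 2** Let $f_0$ be Gaussian and let $f$ be the convolution in Proposition 3(i). The variance of $f$ exceeds that of $f_0$ by $\mu^2/3$, so A1 holds. Yet no estimator is locally uniformly root-$n$ consistent at this triple. Moreover, $f$ is the $L^1$ limit of the non-identifiable densities (5) as $k\to\infty$. Uniform consistency is therefore impossible on any fixed $L^1$ neighbourhood, which is why $\mathcal N_n$ has to shrink.

### 5.3 Asymptotic normality and efficiency

**Theorem 3** *Let $(p,\mu,f)$ be identifiable, of order $r$. Then $\tilde\theta_n\to\theta$ almost surely, and $\tilde\theta_n-\theta=O_P(n^{-1/(2r)})$. Suppose now that $r=1$.*

*(i) There is a centred, square integrable function $\ell:\mathbb R\to\mathbb R^2$ such that*
$$\sqrt n(\tilde\theta_n-\theta)=n^{-1/2}\sum_{i=1}^n\ell(X_i)+o_P(1).$$
*The limit law is $N(0,V)$, possibly degenerate, with $V=E\,\ell(X_1)\ell(X_1)^\top$.*

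*(ii) Assume in addition that $f$ is positive and absolutely continuous, with $\int f'^2/f<\infty$. Put*
$$g_e=(1-p)f_e+pf,\qquad d=(f_o,\,pf')^\top,\qquad M=\int\frac{dd^\top}{g_e},\qquad u_1=(1,0)^\top.$$
*Then*
$$\ell(\mu+x)=(1-p)u_1-M^{-1}\frac{d(x)}{g_e(x)},\qquad V=M^{-1}-(1-p)^2u_1u_1^\top, \tag{11}$$
*and $\tilde\theta_n$ is regular and semiparametrically efficient.*

**Proof.** We have $|\tilde\theta_n-\hat\theta_n|\le n^{-1/3}$. Theorem 1 therefore gives strong consistency, and also the rate when $r\ge2$. For $r=1$ the rate follows from (i).

**Step 1: linearization.** Let $\Sigma=E\,\psi_\theta(X_1)\otimes\psi_\theta(X_1)$, and let $J$ be the derivative of $D$ at $\theta$. By (2),
$$J(\alpha,\beta)=\alpha B-\beta p\,t\varphi.$$
This map is injective because $B\ne0$ and $r=1$.

The function $\psi_{q,\nu}(x)$ and its first two derivatives in $(q,\nu)$ are bounded in $\mathcal H$, uniformly in $x$, $\nu$ and $q\in[0,1]$. Since $\hat\theta_n-\theta=O_P(n^{-1/2})$, the norms of $\hat J-J$, $\hat\Sigma-\Sigma$ and $\bar\psi_n(\theta)$ are all $O_P(n^{-1/2})$. For the same reason,
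$$\bar\psi_n(\hat\theta_n)=\bar\psi_n(\theta)+\hat J(\hat\theta_n-\theta)+O_P(n^{-1}). \tag{12}$$

For $0<\lambda\le1$, put $\Omega_\lambda=(\Sigma+\lambda I)^{-1}$ and $L_\lambda=(J^*\Omega_\lambda J)^{-1}J^*\Omega_\lambda$. The matrices $J^*\Omega_\lambda J$ are bounded below by the positive definite matrix $J^*J/(\|\Sigma\|+1)$. Hence $\|L_\lambda\|\le C/\lambda$. The resolvent identity gives $\|\hat\Omega-\Omega_{\lambda_n}\|=O_P(\lambda_n^{-2}n^{-1/2})$. So $\hat J^*\hat\Omega\hat J$ is invertible with probability tending to one, and
$$\|\hat L-L_{\lambda_n}\|=O_P(\lambda_n^{-3}n^{-1/2})=o_P(1).$$
Using $\hat L\hat J=I$ and (12), we find that the right side of (9) equals
$$\theta-L_{\lambda_n}\bar\psi_n(\theta)+o_P(n^{-1/2}). \tag{13}$$

**Step 2: the influence function.** Put $\ell_\lambda=-L_\lambda\psi_\theta$ and fix $b\in\mathbb R^2$. Then $b^\top\ell_\lambda=-\langle a_\lambda,\psi_\theta\rangle$, where $a_\lambda=L_\lambda^*b$ minimizes
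$$E\langle a,\psi_\theta(X_1)\rangle^2+\lambda\|a\|^2\qquad\text{subject to }J^*a=b.$$
Compare $a_\lambda$ with any fixed admissible $a$ and let $\lambda\to0$. This shows that $b^\top\ell_\lambda$ is norm-minimizing in the affine set
$$\mathcal C_b=\{-\langle a,\psi_\theta\rangle:J^*a=b\}\subset L^2(G).$$
By the parallelogram law, it converges to the element of least norm in the closure of $\mathcal C_b$. Thus $\ell_\lambda$ converges in $L^2(G)$ to a centred function $\ell$, and we may replace $\ell_{\lambda_n}$ by $\ell$ in (13). In particular the step in (9) is $O_P(n^{-1/2})$, so it is accepted with probability tending to one. This proves (i).

**Step 3: formula (11).** Translate so that $\mu=0$. For $a\in\mathcal H$, let
$$k_a(x)=\int a(t)\sin(tx)\,\gamma(dt).$$
This function is odd and bounded, with a bounded derivative. Integration by parts gives $J^*a=\int k_ad$. When $J^*a=b$ we have
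$$\langle a,\psi_\theta\rangle=k_a-(1-p)b_1,\qquad E\langle a,\psi_\theta(X_1)\rangle^2=\int k_a^2g_e-(1-p)^2b_1^2.$$

The $k_a$ are dense among the odd functions of $L^2(g_e)$. Indeed, if an odd $k$ is orthogonal to all of them, then the sine transform of $kg_e$ vanishes. The coordinates of $d/g_e$ belong to this space, and they are linearly independent because $r=1$. Hence the $k_a$ with $\int k_ad=b$ are dense among the odd $k$ with $\int kd=b$. Among the latter, $\int k^2g_e$ is least for $k=b^\top M^{-1}d/g_e$. On odd functions the norms of $L^2(g_e)$ and $L^2(G)$ agree, so Step 2 gives (11).

**Step 4: efficiency.** Consider the paths
$$s\mapsto\big(p+s\alpha,\ s\beta,\ (1+sv)f\big),$$
where $v$ is a smooth, even, compactly supported function minus its mean under $f$. The square roots of the two weighted components of the mixture are differentiable in $L^2(dx)$, because $f$ has finite Fisher information. The square root of the mixture density is the Euclidean norm of this pair. Since $g>0$, it is differentiable in $L^2(dx)$ too. The score is
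$$S=\{\alpha(f-f_0)-\beta pf'+pvf\}/g.$$
These scores form a linear space $\mathcal T$. The function $Sg$ has integral zero, and its odd part is $-d^\top(\alpha,\beta)^\top$. Formula (11) therefore gives $E[\ell S]=(\alpha,\beta)^\top$.

It remains to show that the coordinates of $\ell$ lie in the closure of $\mathcal T$. Since $g=g_e+(1-p)f_o$, the odd part of $\ell g$ is $(1-p)^2u_1f_o-M^{-1}d$. After subtracting a score with $v=0$, each coordinate of $\ell$ thus has the form $\sigma/g$, with $\sigma$ even, $\int\sigma=0$ and $\int\sigma^2/g<\infty$.

Write $\sigma=pvf$. Then $v$ is even and square integrable for the finite measure $(p^2f^2/g)\,dx$. Approximate it in this norm by smooth, even, compactly supported functions $v_j$. By the Cauchy–Schwarz inequality, $p\int v_jf\to\int\sigma=0$. Centring the $v_j$ therefore does not change the limit, and $\sigma/g$ belongs to the closure of $\mathcal T$.

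So $\ell$ is the efficient influence function. By van der Vaart (1998, Theorem 25.20 and Lemma 25.23), the limit law of every regular estimator is a convolution of $N(0,V)$ with some other law, and an estimator with the expansion in (i) is regular and attains this bound. □

## 6 Application to microarray data

When two conditions are compared with $R\ge2$ replicates each, the null density is the Student density with $2R-2$ degrees of freedom. It is a scale mixture of centred normal densities, so its characteristic function is positive. For this $f_0$, and for Gaussian $f_0$, every triple with $\mu\ne0$ falls into exactly one of three cases.

1. It satisfies (5) or (6). Then it is not identifiable, and $\hat\theta_n$ approaches the two-point set $\Theta_g$ at rate $n^{-1/2}$.
2. The density $f$ is the convolution of Proposition 3(i). Then the triple is identifiable, and the local minimax rate is $n^{-1/4}$ for both $p$ and $\mu$.
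3. Neither holds. Then the triple is identifiable, and $\tilde\theta_n$ is root-$n$ asymptotically normal.

This includes experiments with $R=2$, for which none of A1–A3 holds.

## 7 Discussion and concluding remarks

In model (1), identifiability alone gives strong consistency, with a rate no slower than $n^{-1/6}$ for the Euclidean parameter. The rates slower than $n^{-1/2}$ are tied to the single differential relation $f_o=-\kappa f'$.

Some questions remain. For $r\ge2$ the lower bounds use (R$_r$), and we do not claim that the rates are sharp for irregular $f_0$. We have not derived limit laws at singular triples. The minimization in (8) is convex in $h$ but not jointly in $(q,\nu,h)$, and we have not studied its numerical solution. It would also be of interest to classify the singular triples when $f_0$ contains an unknown parameter.

## A Technical results

**Lemma 1** *Let $(p,\mu,f)$ be a representation of $g$ of order $r$ that satisfies (S), where $p=1$ is allowed. For all sufficiently small $z=(\varepsilon,\delta)$,*
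$$\|D(p+\varepsilon,\mu+\delta)\|\ge c|z|^r.$$

**Proof.** All remainders are measured in $L^2(\gamma)$. They are controlled by Taylor's formula for the sine and cosine, since $A,B,\varphi$ are bounded and $\gamma$ has all moments.

If $r=1$, then (2) gives $D=\varepsilon B-p\delta\,t\varphi+O(|z|^2)$. The functions $B$ and $t\varphi$ are linearly independent, and the claim follows.

Suppose now that $B=\kappa t\varphi$ with $\kappa\ne0$, and put $\zeta=\varepsilon\kappa-(p+\varepsilon)\delta$. Then (2) becomes
$$D=\zeta\,t\varphi\cos\delta t+(p+\varepsilon)\varphi\,(\delta t\cos\delta t-\sin\delta t)-\varepsilon(A-\varphi)\sin\delta t. \tag{14}$$
For small $z$, the definition of $\zeta$ gives
$$|z|\le C(|\zeta|+|\delta|),\qquad|z|\le C(|\zeta|+|\varepsilon|). \tag{15}$$

If $r=2$, then (14) gives
$$D=\zeta\,t\varphi-\varepsilon\delta\,t(A-\varphi)+O(|z|^3).$$
The functions $t\varphi$ and $t(A-\varphi)$ are linearly independent, because $A-\varphi$ is not identically zero and vanishes at $0$, whereas $\varphi(0)=1$. Hence $\|D\|\ge c(|\zeta|+|\varepsilon\delta|)-C|z|^3$. By (15), either $|\zeta|\ge c|z|$, or both $|\varepsilon|$ and $|\delta|$ are at least $c|z|$. In both cases $|\zeta|+|\varepsilon\delta|\ge c|z|^2$.

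If $r=3$, the last term of (14) vanishes, and
$$D=\zeta\,t\varphi-\tfrac13(p+\varepsilon)\delta^3t^3\varphi+O(|\zeta|\delta^2+|\delta|^5).$$
Since $t\varphi$ and $t^3\varphi$ are linearly independent, $\|D\|\ge c(|\zeta|+|\delta|^3)$ for small $z$. By (15) this is at least $c|z|^3$. □

**Lemma 2** *Assume (S), and let $r$ be the largest order of a representation of $g$. For every triple $\vartheta=(q,\nu,h)$,*
$$1\wedge\operatorname{dist}\{(q,\nu),\Theta_g\}\le C\rho(G_\vartheta,G)^{1/r}.$$

**Proof.** **Step 1.** We show that $\rho(G_{\vartheta_k},G)\to0$ implies $\operatorname{dist}\{(q_k,\nu_k),\Theta_g\}\to0$. It suffices to find, within any subsequence, a further subsequence with this property.

We may assume that $q_k\to q\in[0,1]$ and that the characteristic functions of $G_{\vartheta_k}$ converge to $\varphi_g$ almost everywhere. Lévy's continuity theorem needs only almost everywhere convergence, so $G_{\vartheta_k}\to G$ weakly. Let $H_k$ be the law with pdf $h_k(\cdot-\nu_k)$. Then
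$$q_kH_k=G_{\vartheta_k}-(1-q_k)F_0\longrightarrow G-(1-q)F_0\quad\text{weakly}.$$
If $q=0$, then $G=F_0$. This means $f(\cdot-\mu)=f_0$, contrary to (S).

So $q>0$, and $H_k$ converges weakly to $H=\{G-(1-q)F_0\}/q$, which is an absolutely continuous probability law. The sequence $(H_k)$ is tight and $\nu_k$ is a median of $H_k$, so $(\nu_k)$ is bounded. Along a further subsequence $\nu_k\to\nu$, and $H$ is symmetric about $\nu$. Hence $(q,\nu)\in\Theta_g$.

**Step 2.** For every triple, the symmetry of $h$ gives
$$D(q,\nu)=\operatorname{Im}\{e^{-i\nu t}(\varphi_g-\varphi_{G_\vartheta})\},\qquad\text{so that}\qquad\|D(q,\nu)\|\le\rho(G_\vartheta,G).$$
By Proposition 1, $\Theta_g$ is finite and Lemma 1 applies at each of its points. By Step 1, there is $\rho_0>0$ such that $\rho(G_\vartheta,G)<\rho_0$ places $(q,\nu)$ in one of the neighbourhoods given by Lemma 1. This proves the inequality when $\rho(G_\vartheta,G)<\rho_0$. Otherwise it holds with $C=\rho_0^{-1/r}$. □

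**Lemma 3** *Let $(p,\mu,f)$ have order $r\in\{2,3\}$, and assume (R$_r$). For every sufficiently small $\delta$ with the sign of $\kappa$, there is a triple $\vartheta=(q,\mu+\delta,h)$ such that*
$$|q-p|\ge c|\delta|,\qquad\int\frac{(g_\vartheta-g)^2}g\le C\delta^{2r}.$$

**Proof.** Translate so that $\mu=0$, and take $|\delta|\le\eta$. Put $\varepsilon=p\delta/\kappa$ if $r=2$, and $\varepsilon=p\delta/(\kappa-\delta)$ if $r=3$. In both cases $\varepsilon$ is positive and of order $|\delta|$. Let $w=pf+\varepsilon f_0$, so that $g=(1-p-\varepsilon)f_0+w$.

**Step 1: $w$ is nearly symmetric about $\delta$.** Put $\Delta(y)=w(\delta+y)-w(\delta-y)$. Then
$$\Delta(y)=p\{f(y+\delta)-f(y-\delta)\}+\varepsilon\{f_e(y+\delta)-f_e(y-\delta)\}+\varepsilon\{f_o(y+\delta)+f_o(y-\delta)\}.$$
Define
$$T(y)=f_o(y+\delta)+f_o(y-\delta)-\frac1\delta\int_{-\delta}^\delta f_o(y+u)\,du.$$
Using $f'=-f_o/\kappa$ and the choice of $\varepsilon$, we obtain
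$$\Delta(y)=\begin{cases}\varepsilon\{T(y)+f_e(y+\delta)-f_e(y-\delta)\},&r=2,\\ \varepsilon T(y),&r=3.\end{cases}$$
The expression defining $T$ vanishes when $f_o$ is replaced by an affine function. Taylor's formula therefore gives
$$|\Delta(y)|\le C|\delta|^r\{N(y)+N(-y)\},\qquad N(y)=\sup_{|u|\le\eta}|f_0^{(r-1)}(y+u)|.$$

Put $\Gamma(y)=g(\delta+y)+g(\delta-y)$ and $m(y)=\inf_{|u|\le\eta}f_0(y+u)$. Then $\Gamma(y)\ge(1-p)\{m(y)+m(-y)\}$, and (R$_r$) yields
$$\int\frac{\Delta^2}\Gamma\le C\delta^{2r}\int\frac{N^2}m\le C'\delta^{2r}. \tag{16}$$

**Step 2: symmetrization.** Define
$$w^*(\delta+y)=\frac{g(\delta-y)\,w(\delta+y)+g(\delta+y)\,w(\delta-y)}{\Gamma(y)}.$$
This function is nonnegative and symmetric about $\delta$. It satisfies
$$(w^*-w)(\delta+y)=-g(\delta+y)\Delta(y)/\Gamma(y).$$
By (16), $\int(w^*-w)^2/g\le C\delta^{2r}$. By the Cauchy–Schwarz inequality, $\tau=\int(w^*-w)$ is then $O(|\delta|^r)$.

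Set
$$q=\frac{p+\varepsilon+\tau}{1+\tau},\qquad h=\frac{w^*(\delta+\cdot)}{p+\varepsilon+\tau}.$$
For small $\delta$, $\vartheta=(q,\delta,h)$ is a triple, and $g_\vartheta=(g+w^*-w)/(1+\tau)$. Consequently
$$\int\frac{(g_\vartheta-g)^2}g=\frac1{(1+\tau)^2}\Big\{\int\frac{(w^*-w)^2}g-\tau^2\Big\}\le C\delta^{2r}.$$
Finally, $q-p=\varepsilon+O(|\delta|^r)$, which is of order $|\delta|$ because $r\ge2$. □
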